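# The Chvátal-Gomory Rank of a Rational System with One Convex Quadratic Inequality is Finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many rounds of Chvátal-Gomory (CG) cuts produce the integer hull of a compact convex set or of a rational polyhedron. We show that finitely many rounds also produce the closed integer hull of every set, bounded or not, defined by finitely many rational linear inequalities and one rational convex quadratic inequality. This hull can have infinitely many facets, and the statement fails for two quadratic inequalities. If strict valid inequalities may be rounded, the result extends to one rational second-order cone constraint whose affine map misses the apex of the cone. Under the same convention we determine which paraboloids and hyperboloids with real data have finite rank in dimension at least three. A paraboloid does exactly when the direction of its axis is rational. A hyperboloid does exactly when its quadratic form is proportional to a rational form and either its center is rational or the form has no nontrivial rational zero. Finally, the first closure of a rational paraboloid or hyperboloid is locally polyhedral and has finitely many facets up to unimodular symmetries.

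## 1 Introduction

The theory of Chvátal-Gomory (CG) cuts for rational polyhedra rests on two finiteness theorems [5, 18]. The first closure is described by finitely many cuts, and finitely many rounds of cuts give the integer hull. A basic question in nonlinear integer programming is how far these theorems extend.

For compact convex sets both are true. Finite convergence goes back to [5, 18] and was shown for bounded conic programs in [4]. Dey and Vielma [14] proved polyhedrality for rational ellipsoids, as a first step towards other non-polyhedral sets. It was then proved for non-rational polytopes [15] and for all compact convex sets [2, 10]. Zhu [21] treated sums of a compact convex set and a cone. The finite convergence theorems known to us concern sets that lie in a rational polyhedron with the same integer points. In particular, their integer hulls are polyhedra.

This leaves out the unbounded relatives of the ellipsoid, namely paraboloids and hyperboloids, and with them the epigraph of a convex quadratic objective. The closedness of integer hulls of simple conic sets is studied in [17]. Such hulls typically have infinitely many facets, so a finite bound on the rank must hold for infinitely many inequalities at once.

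We prove such a bound for every rational paraboloid or hyperboloid, in the presence of any finite system of rational linear constraints and any additional integer variables. For hyperboloids we allow strict valid inequalities to be rounded, which is necessary. We also show that, unlike in the compact case, arithmetic matters. In dimension at least three we find exactly which paraboloids and hyperboloids with real data have finite rank. The classification uses Margulis' solution of the Oppenheim conjecture [16], and it also implies that conjecture for ternary forms. Lastly, we show that the theorem of [14] survives for rational paraboloids and hyperboloids if facets are counted up to symmetry. Finiteness up to an arithmetic group is classical for convex hulls of lattice points in self-dual homogeneous cones [1], and was recently studied for integer points in cones in [13].

Section 2 states the results and outlines the proofs. Section 3 collects facts about cuts. Section 4 constructs local coordinates on a quadric, which Section 5 uses to prove the main theorem. Section 6 treats the first closure, and Section 7 contains remarks.

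## 2 Background, Main Results and Proof Outline

**Definition 1.** Let $K\subset\mathbb R^n$ be closed and convex. For $a\in\mathbb Z^n$ and $b\in\mathbb Z$, the inequality $\langle a,x\rangle\ge b$ is a *CG cut* of $K$ if $\langle a,x\rangle>b-1$ for all $x\in K$. The *closure* $K^1$ is the set of points of $K$ that satisfy all CG cuts. We put $K^0:=K$ and $K^{r+1}:=(K^r)^1$. Let $K_I$ be the closed convex hull of $K\cap\mathbb Z^n$. The *rank* of $K$ is the least $r$ with $K^r=K_I$, and is infinite if there is no such $r$.

This is the disjunctive description of CG cuts (see e.g. [11]). The definition in [14] rounds the support function instead. The two agree unless the infimum of $\langle a,\cdot\rangle$ is an integer that is not attained, so they agree for compact sets and for polyhedra. We return to the difference in Section 7.

**Theorem 1 ([5, 18]).** *Rational polyhedra and compact convex sets have finite rank.*

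Let $d\ge2$. A *paraboloid* in $\mathbb R^d$ is the image of $\{(w,\tau)\in\mathbb R^{d-1}\times\mathbb R:\tau\ge|w|^2\}$ under an invertible real affine map. Its *axis* is its recession ray. A *hyperboloid* is a set
$$T=\{x\in\mathbb R^d:\ x-c\in C,\ Q(x-c)\ge\delta\},$$
where $Q$ is a real quadratic form of signature $(1,d-1)$, $C$ is one of the two convex cones that form $\{Q\ge0\}$, $c\in\mathbb R^d$ and $\delta>0$.

**Definition 2.** A paraboloid is *arithmetic* if its axis contains a nonzero integer vector. A hyperboloid is *arithmetic* if $Q$ is proportional to a rational form and either $c\in\mathbb Q^d$ or $Q(v)\neq0$ for all $v\in\mathbb Z^d\setminus\{0\}$.

**Theorem 2 (Main Theorem).** *Let $T\subset\mathbb R^d$ be a paraboloid or a hyperboloid.*

*(a) If $T$ is arithmetic, then $P\cap(T\times\mathbb R^{n-d})$ has finite rank for every $n\ge d$ and every rational polyhedron $P\subset\mathbb R^n$.*

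*(b) If $d\ge3$ and $T$ is not arithmetic, then $T$ has infinite rank.*

For instance, consider a sheet of $(x_1-\theta)^2-k(x_2^2+x_3^2)\ge1$. For $k=3$ its rank is finite for every real $\theta$. For $k=2$ it is finite exactly when $\theta$ is rational. For $k=\sqrt2$ it is never finite.

**Corollary 1.** *Let $P$ be a rational polyhedron. The following sets have finite rank:*

*(a) $\{x\in P:F(x)\le0\}$, where $F$ is a convex quadratic polynomial with rational coefficients;*

*(b) $\{x\in P:|Mx-b|\le\langle m,x\rangle-b_0\}$, where the data are rational and the system $Mx=b$, $\langle m,x\rangle=b_0$ has no real solution.*

**Theorem 3.** *Let $T\subset\mathbb R^d$ be a paraboloid or a hyperboloid. Then $T^1\cap[-N,N]^d$ is a rational polytope for every $N\in\mathbb N$. If $T$ has rational data, then the facets of $T^1$ form finitely many orbits under the group of affine automorphisms of $\mathbb Z^d$ that preserve $T$.*

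The proof in [14] covers the boundary of an ellipsoid by finitely many neighborhoods. To replace this compactness, we attach to each point of $T$ its own basis of $\mathbb Z^d$ and a height, which measures how deep the point lies. We then proceed in two steps.

- **Step 1.** After a bounded number of rounds, every surviving point of large height lies in the integer hull.
- **Step 2.** Every cap that remains to be removed is therefore bounded, as far as the variables of $T$ are concerned, in a suitable basis. Such a cap disappears in a bounded number of further rounds.

The main difficulty is that the constraints of $P$ can have unbounded coefficients in the moving basis. We show that when this happens they also have large slack. This is a special feature of one strictly convex quadric, as two examples show.

*Example 1.* Corollary 1(a) fails for two inequalities. Let $K:=\{x\in\mathbb R^3:x_2\ge x_1^2,\ x_3\ge x_2^2\}$. Fix $m\in\mathbb N$ and put $y_0:=m^2$, $y_1:=(m+1)^2$ and $M:=(y_1-y_0)^2/4$. On $K\cap\mathbb Z^3$ the function $\sigma(x):=x_2-(2m+1)x_1+m(m+1)$ takes nonnegative integer values, and it vanishes only if $x_2\in\{y_0,y_1\}$. Hence
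$$x_3+M\sigma(x)\ge(y_0+y_1)x_2-y_0y_1$$
is valid for $K_I$. With $\bar y:=(y_0+y_1)/2$, the point $x:=(m+\frac12,\bar y,\bar y^2)\in K$ violates it by $M$, while $x+(0,0,M)$ is the midpoint of two integer points of $K$. By Lemma 3 below the rank is at least $M$, and $m$ was arbitrary.

*Example 2.* Corollary 1(b) fails without its last hypothesis. Let $K:=\{x\in\mathbb R^3:|(x_1-x_2,\,2x_3-1)|\le x_1+x_2\}$. Its integer points satisfy $x_1\ge1$, yet $(0,r,\frac12)\in K^r$ for all $r$. Indeed, assume this for $r$ and let $\langle a,x\rangle\ge b$ be a cut of $K^r$. The integer points with $x_1=1$ show that either $a_2\ge1$ or $a_2=a_3=0$. In the first case $(0,r+1,\frac12)$ satisfies the cut by Definition 1. In the second case $b\le0$, so it does as well.

## 3 Notation and Standard Results on Cuts

A *chart* is a basis of the integer lattice. Its norm is the maximum norm of the coordinates in that basis. Closures do not depend on the chart, and $K\subset L$ implies $K^r\subset L^r$. We use the following facts, all of which can be found in [19].

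- **(F1)** If $W$ is a rational polyhedron, then so is $W^1$, and $F^1=W^1\cap F$ for every face $F$ of $W$ [18].
- **(F2)** A rational polyhedron in $\mathbb R^n$ without integer points has rank at most a number $t(n)$ [8].
- **(F3)** Let $A$ be an integer matrix with $n$ columns and entries bounded by $N$. For integer $b$, the rank of $\{x:Ax\ge b\}$ is bounded in terms of $n$ and $N$ [9].
- **(F4)** For such a matrix, each vector in the cone $\{x:Ax\ge0\}$ is a nonnegative combination of at most $n$ integer vectors of the cone with entries bounded by a number $\Delta=\Delta(n,N)$.

Given $v\in\mathbb R^n$, apply (F4) to the cone on which each row of $A$ has weakly the same sign as on $v$, and vanishes if it vanishes on $v$. This gives a *conformal decomposition* $v=\sum_l\mu_lg_l$. If $0\le\mu'_l\le\mu_l$, then the value of each row at $z+\sum_l\mu_l'g_l$ lies between its values at $z$ and at $z+v$. The next lemma is a variant of the proximity argument of [9].

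**Lemma 1.** *Let $W=\{x:Ax\ge b\}$ be as in (F3), with $N\ge1$. Every $x\in W_I$ is a convex combination of integer points $y\in W$ with $\|y-x\|_\infty\le n\Delta$.*

*Proof.* Choose a box such that $x$ is a convex combination $\sum\theta_yy$ of integer points of $W$ in the box, and choose such a combination minimizing $\sum\theta_y|y|^2$. Let $y,y'$ have positive weights. Decompose $y'-y=\sum\mu_lg_l$ conformally with respect to $A$ and the identity matrix, with all $g_l\ne0$. If some $\mu_l>1$, then $y+g_l$ and $y'-g_l$ lie in $W$ and in the box. Replacing $y,y'$ by them changes the sum of squared norms by $-2\langle g_l,y'-y-g_l\rangle<0$, which contradicts minimality. So $\|y'-y\|_\infty\le n\Delta$. ∎

The following bound is standard (cf. [6, 9]).

**Lemma 2.** *Let $W\subset\mathbb R^n$ be a rational polyhedron, $a\in\mathbb Z^n$, $b\in\mathbb Z$ and $\Gamma\in\mathbb N$. If $\langle a,x\rangle\ge b$ on $W\cap\mathbb Z^n$ and $\langle a,x\rangle\ge b-\Gamma$ on $W$, then $\langle a,x\rangle\ge b$ on $W^{\Gamma(t(n)+1)}$.*

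*Proof.* Suppose $\langle a,x\rangle\ge k$ on $W^j$ for an integer $k<b$. The face where equality holds has no integer point, so by (F1) and (F2) it is gone after $t(n)$ rounds. One more round gives $\langle a,x\rangle\ge k+1$. ∎

The last lemma is a version for several directions of a lemma of Chvátal, Cook and Hartmann [6]; see also [7].

**Lemma 3.** *Let $K$ be closed and convex, $r\ge0$ an integer and $g_1,\dots,g_k\in\mathbb Z^n$. Suppose that $w+\sum\nu_lg_l\in K$ for all $\nu\in[0,r]^k$, and that $y=w+\sum\mu_lg_l\in K^r$ with all $\mu_l\ge r$. Then $w+r\sum g_l\in K^r$.*

*In particular, if $x\in K$, $v\in\mathbb Z^n$ and the ray $x+\mathbb R_+v$ first meets $K_I$ at $x+sv$, then the rank of $K$ is at least $s$.*

*Proof.* We show by induction on $j\le r$ that the points with $\nu\in[j,r]^k$ lie in $K^j$. Let $x$ have $\nu\in[j+1,r]^k$, and let $\langle a,\cdot\rangle\ge b$ be a cut of $K^j$. If $\langle a,g_l\rangle\ge1$ for some $l$, then $x-g_l\in K^j$ gives $\langle a,x\rangle>b$. Otherwise $\langle a,x\rangle\ge\langle a,y\rangle\ge b$. The last claim follows from the case $k=1$. ∎

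## 4 Charts

**Proposition 1.** *Let $T\subset\mathbb R^d$ be arithmetic. To each $p\in T$ one can assign a chart with norm $|\cdot|_p$, a height $H(p)\ge0$ and a set $S_p$. The set $S_p$ is either $\mathbb R^d$ or the halfspace of a CG cut of $T$ whose left-hand side coefficients in the chart of $p$ are coprime and bounded independently of $p$. With $U(p,\rho):=\{y\in S_p:|y-p|_p\le\rho\}$, the following conditions hold.*

- **C1** *$H$ tends to infinity along every ray in $T$.*
- **C2** *For each $D$ there is $R$ such that every compact convex $Z\subset T$ whose centroid $p$ satisfies $H(p)\le D$ has diameter at most $R$ in $|\cdot|_p$.*
- **C3** *For each $\rho$, we have $U(p,\rho)\subset T$ whenever $H(p)$ is large enough.*
- **C4** *Let $\varphi$ be a rational linear form and $p_j\in T$. If the largest absolute coefficient of $\varphi$ in the chart of $p_j$ tends to infinity, then so does $\inf\{|\varphi(y)|:y\in T\cap U(p_j,\rho)\}$, for each $\rho$.*

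For C2 we use the classical fact that $p-(y-p)/d\in Z$ for all $y\in Z$.

### 4.1 Proof of Proposition 1 for Paraboloids

After a unimodular change of coordinates, $T=\{(w,\tau):\tau\ge F(w)\}$, where $F$ is a real quadratic polynomial with positive definite quadratic part $F_2$. For $p=(w_0,\tau_0)$ choose an integer vector $k$ with $\|k-\nabla F(w_0)\|_\infty\le1$. The chart of $p$ has coordinates $(w,\tau-\langle k,w\rangle)$. Put $H(w,\tau):=\tau-F(w)$ and $S_p:=\mathbb R^d$. If $v$ has chart coordinates $(v',v'')$, then
$$H(p+v)=H(p)+\ell(v)-F_2(v'),\qquad \ell(v):=v''+\langle k-\nabla F(w_0),v'\rangle .$$
This gives C3. Condition C1 holds because all rays in $T$ are vertical.

If $p+v$ and $p-v/d$ lie in $T$, then $F_2(v')-H(p)\le\ell(v)\le dH(p)$. This bounds $v'$ and $v''$ and gives C2.

For C4 let $\varphi=\langle\alpha,w\rangle+\beta\tau$. Its chart coefficients are $(\alpha+\beta k,\beta)$. So $\beta\ne0$, and the $w$-components of the points of $U(p_j,\rho)$ tend to infinity. Since $F$ grows quadratically, $\varphi/\beta\ge F(w)+\langle\alpha,w\rangle/\beta$ tends to infinity on $T\cap U(p_j,\rho)$. ∎

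### 4.2 Proof of Proposition 1 for Hyperboloids

Let $[\cdot,\cdot]$ be the symmetric bilinear form with $[v,v]=Q(v)$. After scaling $Q$ and $\delta$, one of the following holds.

- **(H1)** $|Q(v)|\ge1$ for all $v\in\mathbb Z^d\setminus\{0\}$.
- **(H2)** The bilinear form is integral, and $qc\in\mathbb Z^d$ for a positive integer $q$.

For $u\in C$ with $Q(u)=1$, write $v=[v,u]u+v_\perp$ and put
$$\|v\|_u^2:=[v,u]^2-Q(v_\perp)=2[v,u]^2-Q(v).$$
This is a Euclidean norm with $|[v,w]|\le\|v\|_u\|w\|_u$, in which $\mathbb Z^d$ has covolume $|\det Q|^{1/2}$. Call $u$ *thick* if $\|v\|_u\ge1$ for all nonzero integer $v$. By Mahler's compactness theorem [3], for thick $u$ there is a chart whose norm agrees with $\|\cdot\|_u$ up to a factor depending only on $Q$.

We claim that every $p\in T$ can be written as
$$p-c=\alpha u+\beta e,\qquad \alpha>0,\ \beta\ge0,$$
where $u$ is thick, and either $\beta=0$ and $e=0$, or (H2) holds and $e\in C\cap\mathbb Z^d$ has $Q(e)=0$ and $\|e\|_u=1$.

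Let $\hat u:=(p-c)/Q(p-c)^{1/2}$. If $\hat u$ is thick, as it always is under (H1), take $u=\hat u$. Otherwise there is a primitive integer vector $e$ with $\theta:=\|e\|_{\hat u}<1$. Integrality gives $Q(e)=0$, and we may assume $e\in C$, so $[e,\hat u]=\theta/\sqrt2$. Put
$$u:=\theta^{-1}\hat u-\tfrac{1}{\sqrt2}(\theta^{-2}-1)e .$$
Then $Q(u)=1$ and $[u,e]=1/\sqrt2$, so $u\in C$ and $\|e\|_u=1$. An integer vector $v$ with $\|v\|_u<1$ has $Q(v)=[v,e]=0$. By the signature it is a multiple of $e$, and hence it is zero. So $u$ is thick, and the claim follows.

Give $p$ the chart of $u$ and put $H(p):=\alpha+\beta$. If $e=0$, let $S_p:=\mathbb R^d$. Otherwise $[y-c,e]>0$ on $T$, and we let $S_p$ be the convex hull of the integer points satisfying this strict inequality. It is the halfspace of a CG cut with coprime coefficients, which are bounded because $\|e\|_u=1$. On $S_p$ we have $[y-c,e]\ge1/q$.

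From now on we translate so that $c=0$. This changes $\varphi$ only by a constant.

Condition C1 follows from $Q(p)\le H(p)^2$, because $Q$ tends to infinity along rays in $T$. For C2, each $y\in Z$ has $(d+1)p-y\in C$. Hence $\|y\|_u\le\sqrt2\,[y,u]\le\sqrt2(d+1)H(p)$.

For C4, scale $\varphi$ to be integral and write $\varphi=[a,\cdot]$. Let $u_j,e_j,\alpha_j,\beta_j$ belong to $p_j$, and put $\sigma_j:=[a,u_j]$. The hypothesis says that $|\sigma_j|\to\infty$. It suffices to argue along subsequences, so after a change of sign we assume $\sigma_j\to+\infty$. We have $\|a_\perp\|_{u_j}=(\sigma_j^2-Q(a))^{1/2}\le\sigma_j+\varepsilon_j$ for some $\varepsilon_j\ge0$ tending to $0$. By the Cauchy-Schwarz inequality, every nonzero $v\in C$ satisfies
$$\varphi(v)\ \ge\ \sigma_j\frac{Q(v)}{2\|v\|_{u_j}}-\varepsilon_j\|v\|_{u_j}.\tag{1}$$
In particular, the integer $\varphi(e_j)$ is nonnegative for large $j$.

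We now verify C3, along a sequence with $H(p_j)\to\infty$, and C4 together. Write $y\in U(p_j,\rho)$ as $y=w+\beta_je_j$, where $\|w-\alpha_ju_j\|_{u_j}$ is bounded. Along a subsequence, one of two cases occurs.

*Case 1: $\alpha_j\to\infty$.* For large $j$ we have $w\in T$, and hence $y\in T$. In the setting of C4, inequality (1) gives $\varphi(y)\ge\varphi(w)\to\infty$.

*Case 2: $\alpha_j$ is bounded.* Then $\|w\|_{u_j}$ is bounded. If $e_j\neq0$, then $[w,e_j]\ge1/q$ and $Q(w+\beta e_j)\ge Q(w)+2\beta/q$ for $\beta\ge0$. So there is a constant $\beta_*$ such that $w+\beta e_j\in T$ for all $\beta\ge\beta_*$. This gives C3. For C4 let $y\in T$. The point $y':=w+\min(\beta_j,\beta_*)e_j$ lies in $T$ and has bounded norm, so (1) gives $\varphi(y)\ge\varphi(y')\to\infty$. ∎

## 5 Proof of Main Theorem

In Sections 5.1–5.3, $T$ is arithmetic, $\pi:\mathbb R^n\to\mathbb R^d$ is the coordinate projection, and $K=P\cap\pi^{-1}(T)$. Write $P=\{x:s_i(x)\ge0,\ i=1,\dots,m\}$ with integral affine functions $s_i$. If all $s_i$ are constant along some nonzero vector of $\ker\pi$, then after a unimodular change $K$ is a product with $\mathbb R$, and we drop that variable. So we assume that there is no such vector. Then $K$ contains no line.

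The cone $C_0:=\operatorname{rec}(P)\cap\ker\pi$ is generated by integer vectors, so $K_I+C_0=K_I$.

### 5.1 Lifting the Charts

A *frame* is a set $B$ of $n-d$ indices such that $\pi$ and $s_B:=(s_i)_{i\in B}$ form an affine coordinate system on $\mathbb R^n$.

**Lemma 4.** *For each $M$ there is $M'$ such that for every $x\in P$ one of the following holds. Either some frame $B$ has $\|s_B(x)\|_\infty\le M'$, or $x\pm Mg\in P$ for some nonzero integer vector $g\in\ker\pi$.*

*Proof.* For each index set containing no frame, fix a nonzero integer $g\in\ker\pi$ along which the corresponding $s_i$ are constant. Let $M'$ bound the change of every $s_i$ along $Mg$ for these finitely many $g$. Now consider the index set $\{i:s_i(x)\le M'\}$. ∎

For a frame $B$, write
$$s_i(x)=\varphi_{B,i}(\pi x)+\psi_{B,i}(s_B(x)),\tag{2}$$
with $\varphi_{B,i}$ a rational linear form and $\psi_{B,i}$ affine. For $p\in T$, the coordinates of $\pi x$ in the chart of $p$ and the linear part of $s_B$ form an integer $n\times n$ matrix. Its determinant is nonzero and, up to sign, independent of $p$. By the Hermite normal form there is a chart of $\mathbb Z^n$ in which the entries of this matrix are bounded by the absolute value of the determinant. We call it the *lifted chart* of $(p,B)$.

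Every sequence $p_j\in T$ has a subsequence along which, for each of the finitely many forms $\varphi_{B,i}$, the largest absolute coefficient in the chart of $p_j$ either stays bounded or tends to infinity. We call such a sequence *regular*. We call constraint $i$ *near* for $B$ in the first case and *far* for $B$ in the second. In the lifted chart of $(p_j,B)$, the near constraints and the inequality defining $\pi^{-1}(S_{p_j})$ have integer left-hand side coefficients bounded independently of $j$.

**Lemma 5.** *Let $(p_j)$ be regular, $B$ a frame and $M>0$. The following holds for all large $j$. Let $x\in P$ and $y\in\mathbb R^n$ satisfy $\pi x,\pi y\in T\cap U(p_j,M)$ and $\|s_B(x)\|_\infty,\|s_B(y)\|_\infty\le M$. Then $y$ satisfies all constraints that are far for $B$.*

*Proof.* Let $i$ be far. By C4, $|\varphi_{B,i}|$ is uniformly large on the convex set $T\cap U(p_j,M)$, so $\varphi_{B,i}$ has constant sign there. The last term of (2) is bounded at $x$ and at $y$. As $s_i(x)\ge0$, the sign is positive, and hence $s_i(y)\ge0$. ∎

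### 5.2 Points of Large Height

**Proposition 2.** *There are $r_1\ge1$ and $D$ such that every $x\in K^{r_1}$ with $H(\pi x)\ge D$ lies in $K_I$.*

*Proof.* Otherwise there are $x_j\in K^j\setminus K_I$ such that $p_j:=\pi x_j$ has $H(p_j)\to\infty$. We may assume that $(p_j)$ is regular. Let $P_{j,B}$ be the polyhedron given by $\pi x\in S_{p_j}$ and the constraints that are near for $B$. It contains $K^1$. By (F3), applied in the lifted charts, there is $r\ge1$ such that $K^r\subset(P_{j,B})_I$ for all $j$ and $B$.

For $j\ge r$, the point $x_j$ lies in the fiber $X_j:=K^r\cap\pi^{-1}(p_j)$. This fiber is closed, convex and line-free, and its recession cone lies in $C_0$. To reach a contradiction it therefore suffices to show that, for large $j$, every extreme point $x$ of $X_j$ lies in $K_I$.

If $x\pm(r+1)g\in P$ for a nonzero integer $g\in\ker\pi$, then these two points lie in $K$, and Lemma 3 gives $x\pm g\in X_j$. This is impossible. By Lemma 4, some frame $B$ has $s_B(x)$ bounded independently of $j$ and $x$.

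By Lemma 1, $x$ is a convex combination of integer points $y\in P_{j,B}$ at bounded distance from $x$ in the lifted chart. Thus $s_B(y)$ is bounded and $\pi y\in U(p_j,M)$ for a constant $M$. For large $j$, condition C3 gives $\pi y\in T$, and Lemma 5 shows that $y$ satisfies the far constraints. So all these $y$ lie in $K$, and $x\in K_I$. ∎

### 5.3 Removing a Cap

In the next proposition, $\|\cdot\|$ and $|\cdot|$ are the norms of arbitrary charts of $\mathbb Z^n$ and $\mathbb Z^d$. The bound does not depend on the size of the objective $f$, which need not be rational.

**Proposition 3.** *Let $L$ be closed and convex with $K\cap\mathbb Z^n\subset L\subset K$. Let $z$ minimize $\langle f,\cdot\rangle$ over $K\cap\mathbb Z^n$, and let $Z:=\{y\in L:\langle f,y-z\rangle\le0\}$ be compact. Let $R,R'$ be positive integers and $G:=\{g\in\mathbb Z^n:\|g\|\le R',\ z+g\in K\}$. Assume that*

*(i) $|\pi(y-z)|\le R$ for all $y\in Z$;*

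*(ii) every $y\in L$ with $|\pi(y-z)|\le4R$ is the sum of a point $y'\in L$ with $\|y'-z\|\le R'$ and a nonnegative integer combination of $G\cap\ker\pi$.*

*Then $\langle f,y-z\rangle\ge0$ on $L^r$, where $r$ depends only on $n$, $R$ and $R'$.*

*Proof.* Let $x^*$ minimize $\langle f,\cdot\rangle$ over $L$, and put $h:=\langle f,z-x^*\rangle$. We may assume $h>0$. If $y\in L$ and $\langle f,y-z\rangle\le h$, then $(y+x^*)/2\in Z$, so $|\pi(y-z)|\le3R$. Therefore
$$y\in L,\ \ |\pi(y-z)|=4R\quad\Longrightarrow\quad\langle f,y-z\rangle>h.\tag{3}$$

The cone $\mathcal N:=\{a:\langle a,g\rangle\ge0\ \ \forall g\in G\}$ contains $f$. For $\lambda>0$, write $\lambda f$ as in (F4) and round each multiplier up or down. This expresses $\lambda f$ as a convex combination of integer vectors $a\in\mathcal N$ with
$$|\langle a-\lambda f,v\rangle|\le E\|v\|\quad\text{for all }v,$$
where the integer $E$ depends only on $n$ and $R'$. Take $\lambda:=(ER'+4R)/h$. It suffices to derive $\langle a,y-z\rangle\ge0$ for each such $a$.

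Let $y\in L$ with $|\pi(y-z)|\le4R$, and take $y'$ from (ii). Then $\pi y'=\pi y$ and
$$\langle a,y-z\rangle\ \ge\ \langle a,y'-z\rangle\ \ge\ \lambda\langle f,y'-z\rangle-ER'.$$
The right-hand side is at least $-2ER'-4R$. By (3), it is at least $4R$ when $|\pi(y-z)|=4R$. If $y$ is an integer point, then $y'-z\in G$, so $\langle a,y-z\rangle\ge0$.

If instead $y\in L$ has $|\pi(y-z)|>4R$, apply this to the point of the segment $[z,y]$ at which the distance is $4R$. It gives $\langle a,y-z\rangle\ge|\pi(y-z)|$.

Altogether, $\langle a,y-z\rangle\ge0$ on $K\cap\mathbb Z^n$, and with $\Gamma:=2ER'+8R$ every $y\in L$ satisfies
$$\langle a,y-z\rangle\ge|\pi(y-z)|-\Gamma.\tag{4}$$

Since $T$ is closed, convex and line-free, each point outside $T$ is separated from it by a rational halfspace. So there is a rational polyhedron $\tilde T\supset T$ with the same integer points as $T$ within distance $\Gamma$ of $\pi z$. Let $W$ be the set of points of $P\cap\pi^{-1}(\tilde T)$ that satisfy (4). It is a rational polyhedron containing $L$. An integer point $y\in W$ with $\langle a,y-z\rangle<0$ would have $|\pi(y-z)|\le\Gamma$ and so would lie in $K$, which is impossible. Lemma 2, applied to $W$, finishes the proof. ∎

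*Proof of Theorem 2(a).* Take $r_1$ and $D$ from Proposition 2, and put $L:=K^{r_1}$. Suppose first that $\pi(L)$ lies in a box. The intersection of $T$ with the box lies in a rational polytope with the same integer points. So $L$ lies in a rational polyhedron with the same integer points, and Theorem 1 applies.

Otherwise the convex set $\pi(L)$ contains a ray, and $K_I\ne\emptyset$ by C1 and Proposition 2. The same two results show that each recession direction of $L$ outside $\ker\pi$ is a recession direction of $K_I$. Those inside $\ker\pi$ lie in $C_0$. Thus $L$ and $K_I$ have the same pointed recession cone.

Suppose that there is $x_j\in K^j\setminus K_I$ for every $j\ge r_1$. Separate $x_j$ strictly from $K_I$, and add a small multiple of a linear form that is positive on all nonzero recession directions. This gives $f_j$ with compact sublevel sets on $L$ and $\langle f_j,x_j\rangle<\min_{K_I}\langle f_j,\cdot\rangle$. Let $z_j$ be a vertex of the convex hull of the finitely many minimizers in $K\cap\mathbb Z^n$. No nonzero integer $g\in\ker\pi$ has $z_j\pm g\in P$. By Lemma 4, along a subsequence there is a fixed frame $B$ with $s_B(z_j)$ bounded.

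Let $Z_j:=\{y\in L:\langle f_j,y-z_j\rangle\le0\}$, and let $p_j$ be the centroid of $\pi(Z_j)$. It is the image of a relative interior point of $Z_j$. That point has a smaller objective value than $z_j$, so it is not in $K_I$. Hence $H(p_j)<D$. By C2, the diameter of $\pi(Z_j)$ in the chart of $p_j$ is at most a fixed integer $R\ge1$. This is condition (i).

We may assume that $(p_j)$ is regular, and we verify (ii) in the lifted chart of $(p_j,B)$. Let $y\in L$ with $|\pi(y-z_j)|_{p_j}\le4R$. Decompose $y-z_j=\sum\mu_lg_l$ conformally with respect to the near constraints and the chart coordinates of $\pi$. The $g_l$ have norm at most a fixed integer $\Delta$. If $\pi g_l\neq0$, conformality gives $\mu_l\le4R$. Call $l$ *long* if $\pi g_l=0$ and $\mu_l\ge r_1+1$, and put $w:=y-\sum_{l\text{ long}}\lfloor\mu_l\rfloor g_l$. Consider the points
$$z_j+g_l\quad(l\text{ long}),\qquad\qquad w+\sum_{l\text{ long}}\nu_lg_l\quad(0\le\nu_l\le r_1).$$
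They are within distance $R':=n\Delta(4R+r_1+1)$ of $z_j$, so $s_B$ is bounded on them. They satisfy the near constraints by conformality. They project to $\pi z_j$ or $\pi y$, both of which lie in $T\cap U(p_j,5R)$. By Lemma 5 they all lie in $K$ once $j$ is large, uniformly in $y$.

Hence $g_l\in G$ for long $l$, and Lemma 3 gives $y':=w+r_1\sum_{l\text{ long}}g_l\in L$. This proves (ii). By Proposition 3 there is a fixed $r$ such that $x_j\notin K^{r_1+r}$ for all large $j$ in the subsequence, a contradiction. ∎

*Proof of Corollary 1.* After a unimodular change of coordinates, the nonlinear constraint defines a set $T\times\mathbb R^{n-d}$. Here $\mathbb R^{n-d}$ is the space of directions along which $F$ is constant in case (a), or along which $Mx$ and $\langle m,x\rangle$ are constant in case (b). If $T$ is bounded or $d\le1$, then $T$ lies in a rational polyhedron with the same integer points, and Theorem 1 applies. Otherwise, in case (a), $T$ is a rational paraboloid. In case (b), it is an unbounded rational affine section of the second-order cone that misses the apex, and hence a rational paraboloid or hyperboloid. Theorem 2(a) applies. ∎

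### 5.4 Quadrics of Infinite Rank

*Proof of Theorem 2(b).* In each of three cases we find integer directions for which the lower bound of Lemma 3 is arbitrarily large.

**Case 1: $T$ is a hyperboloid and $Q$ is not proportional to a rational form.** By the theorem of Margulis [12, 16], a nondegenerate indefinite form in at least three variables that is not proportional to a rational form takes a dense set of values on integer vectors. So there is $v\in C\cap\mathbb Z^d$ with $Q(v)=\varepsilon^2$ for arbitrarily small $\varepsilon>0$. Put $u:=v/\varepsilon$ and write $x-c=\tau u+x_\perp$. Then $T=\{\tau\ge(\delta+\|x_\perp\|_u^2)^{1/2}\}$.

The projection of $\mathbb Z^d$ along $v$ is a lattice of covolume at least $|\det Q|^{1/2}/\varepsilon$. For small $\varepsilon$, Minkowski's theorem gives a nonzero vector of length at most $1$ in its dual. Let $\xi(x)$ be the component of $x_\perp$ in the direction of that vector. The values of $\xi$ on $\mathbb Z^d$ are at least $1$ apart, so they miss the interior of some interval $J\subset[-1,1]$ of length $1$.

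Let $\ell$ be the affine function that agrees with $(\delta+\xi^2)^{1/2}$ at the ends of $J$. Then $\tau\ge\ell(\xi)$ on $T_I$. Some $x\in T$, with $\xi(x)$ the midpoint of $J$, violates this by at least a constant $\kappa(\delta)>0$. Adding $v$ increases $\tau$ by $\varepsilon$ and preserves $\xi$. The ray $x+\mathbb R_+v$ meets $T_I$ because $v\in\operatorname{int}C$. So the rank is at least $\kappa(\delta)/\varepsilon$.

**Case 2: $T$ is a hyperboloid, $Q$ is proportional to a rational form with a nontrivial rational zero, and $c\notin\mathbb Q^d$.** Scale the bilinear form to be integral. The rational zeros of $Q$ span $\mathbb Q^d$, so some integer zero $e\in C$ has $[c,e]\notin\mathbb Q$. Choose an integer zero $e'\in C$ with $k:=[e,e']>0$. Since $d\ge3$, there is a nonzero integer vector $w$ orthogonal to both, and $\omega:=-Q(w)>0$. For $j\in\mathbb N$ put
$$v_j:=2ke'+2kjw+\omega j^2e,\qquad w_j:=kw+\omega je.$$
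Then $Q(v_j)=[v_j,w_j]=0$, $[v_j,e]=2k^2$ and $v_j\in C$. Also $Q(w_j)=-\Omega$, where $\Omega:=k^2\omega$ is independent of $j$.

Fix $j$, and choose a real vector $v'$ with $Q(v')=[v',w_j]=0$ and $[v',v_j]=1$. Put $\tau(x):=[x-c,v_j]$, $\zeta(x):=[x-c,w_j]$ and $\eta(x):=[x-c,v']$. The image of $T$ under these three functions is
$$\{\tau>0,\ \ 2\tau\eta\ge\delta+\zeta^2/\Omega\}.$$
Let $\tau_0$ be the least positive value of $\tau$ on $\mathbb Z^d$. On $\mathbb Ze$, the function $\tau$ takes the values $2k^2\mathbb Z-[c,v_j]$. Now $[c,v_j]/2k^2$ is a quadratic polynomial in $j$ with irrational leading coefficient, so it is equidistributed modulo $1$ by Weyl's theorem [20]. Hence we can choose $j$ with $\tau_0\le1$ as small as we like.

Let $\zeta_0$ be a value of $\zeta$ on $\mathbb Z^d$, and let $\ell$ be the affine function that agrees with $\zeta^2$ at $\zeta_0$ and $\zeta_0+1$. For large $M$, the inequality
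$$\eta+M(\tau-\tau_0)\ \ge\ \frac{\delta+\ell(\zeta)/\Omega}{2\tau_0}\tag{5}$$
holds on $T\cap\mathbb Z^d$. This is clear when $\tau=\tau_0$. Otherwise $\tau\ge\tau_0+1$, and the left-hand side is at least
$$\frac{\zeta^2}{2\Omega\tau}+\frac{M\tau}4+\frac M2\ \ge\ |\zeta|\sqrt{\frac M{2\Omega}}+\frac M2 .$$

Some $x\in T$ with $\tau=\tau_0$ and $\zeta=\zeta_0+\frac12$ violates (5) by $1/(8\Omega\tau_0)$. Adding $v_j$ increases $\eta$ by $1$ and preserves $\tau$ and $\zeta$. The point $x$ is a convex combination of integer points of the hyperplane $\tau=\tau_0$, and all of them lie in $T$ after adding a large integer multiple of $v_j$. So the ray $x+\mathbb R_+v_j$ meets $T_I$, and the rank is at least $1/(8\Omega\tau_0)$.

**Case 3: $T$ is a paraboloid whose axis contains no nonzero integer vector.** Apply a real affine map so that $T=\{(w,\tau):\tau\ge|w|^2\}$. Then $\mathbb Z^d$ becomes a translate $\Lambda$ of a lattice with no nonzero vertical vector. By Minkowski's theorem, this lattice has a vector $v$ whose $w$-component has arbitrarily small length $\varepsilon>0$.

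The maps $(w,\tau)\mapsto(w+k,\tau+2\langle k,w\rangle+|k|^2)$ preserve $T$ and volume, and one of them makes $v$ horizontal. The projection of the lattice along $v$ then has covolume at least a constant times $1/\varepsilon$. So for small $\varepsilon$ the covering radius of $\Lambda$ exceeds $1/10$. The maps $(w,\tau)\mapsto(w/\lambda,\tau/\lambda^2)$ with $\lambda\ge1$ also preserve $T$. By continuity, one of them makes the covering radius exactly $1/10$, while $|v|\le\varepsilon$.

Choose $p$ at distance $1/10$ from $\Lambda$ with $|p-(0,1)|\le1/10$. The ball of radius $1/5$ about $p$ lies in $T$, and each of its closed halves contains a point of $\Lambda$. Hence $p\in T_I$. Let $x=(w_0,\tau_0)$ be the point where $p-\mathbb R_+v$ meets the boundary of $T$. Then $|w_0|\le1.05$, and for $\varepsilon\le1/20$ the distance from $x$ to $\Lambda$ is at least $1/20$.

The affine function $\ell(w,\tau):=\tau-\tau_0-2\langle w_0,w-w_0\rangle$ satisfies $\ell\ge|w-w_0|^2$ on $T$. Thus $|y-x|\le\ell(y)+4\sqrt{\ell(y)}$ for $y\in T$, and therefore $\ell\ge10^{-4}$ on $T_I$. Since $\ell(x+sv)\le3\varepsilon s$, the rank is at least $10^{-4}/(3\varepsilon)$. ∎

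## 6 The First Closure

*Proof of Theorem 3.* Let $X:=[-N,N]^d$ and $T_M:=T\cap[-M,M]^d$. The closure of a compact convex set is a rational polytope [10]. For the first claim it therefore suffices to show that, for large $M$, every cut $\langle a,\cdot\rangle\ge b$ of $T_M$ that is violated by some $x\in T\cap X$ is a cut of $T$. Indeed, then $T^1\cap X=(T_M)^1\cap X$.

By strict convexity and compactness there is $\eta>0$ with the following property. Whenever $x\in T\cap X$ and $y\in T$ has $\|y\|_\infty=N+1$, the ball of radius $\eta$ about $(x+y)/2$ lies in $T_{N+1}$. For $M\ge N+1$ and a cut as above, this gives $\langle a,y\rangle>b-2+2\eta|a|$.

If $|a|\ge1/\eta$, then $\langle a,y\rangle>b>\langle a,x\rangle$ for all such $y$. By convexity $\langle a,\cdot\rangle>b$ on $T\setminus T_{N+1}$, so the cut is a cut of $T$. If $|a|<1/\eta$, there are only finitely many possible pairs $(a,b)$, since $b-1<\langle a,x\rangle<b$. Each of them that is not a cut of $T$ ceases to be a cut of $T_M$ for large $M$. This proves the first claim.

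Now let $T$ be rational. Every facet of $T^1$ contains a vertex, and every vertex lies on finitely many facets. So it suffices to show that there are finitely many orbits of vertices.

A point $p\in T^1$ lies in $S_p=(S_p)_I$, so it is the midpoint of a short segment in $S_p$. If $H(p)$ is large, Lemma 1 and C3 show that this segment lies in $T_I$. Hence the vertices of $T^1$ have height at most some $D$.

There are finitely many sets $T_{(1)},\dots,T_{(k)}$ and a fixed box such that, for each $p\in T$ with $H(p)\le D$, some affine automorphism of $\mathbb Z^d$ maps $T$ onto one of the $T_{(i)}$ and $p$ into the box.

- For a paraboloid, use the maps $(w,\tau)\mapsto(w+g,\tau+F(w+g)-F(w))$. They preserve $T$, and they preserve $\mathbb Z^d$ for all $g$ in a sublattice of finite index.
- For a hyperboloid, pass to the chart of $p$ and translate $c$ into $[0,1)^d$ by an integer vector. The matrix of $Q$ is then integral and bounded, $qc$ is integral, and $p-c$ is bounded.

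By the first claim, each $(T_{(i)})^1$ has finitely many vertices in the box. Two vertices of $T^1$ that are sent to the same vertex of the same $(T_{(i)})^1$ lie in one orbit. ∎

## 7 Remarks

Suppose that one allows only the cuts $\langle a,x\rangle\ge\lceil\inf_K\langle a,\cdot\rangle\rceil$, as in [14]. The proof of Theorem 2(a) uses other cuts only for the halfspaces $S_p$ of Section 4.2. So Theorem 2(a) remains true for paraboloids and for hyperboloids satisfying (H1), and Corollary 1(a) remains true as well. Theorem 2(b) holds a fortiori. For the remaining hyperboloids the convention matters. If $T=\{x\in\mathbb R_+^2:x_1x_2\ge1\}$, then by induction the $r$-th weaker closure contains $T+(0,r)$, so it never implies $x_1\ge1$.

Section 4.2 does not use rationality under (H1). An indefinite ternary form that is not proportional to a rational form, and whose values on nonzero integer vectors stay away from zero, would therefore contradict Theorem 2(b). So that statement implies the Oppenheim conjecture for ternary forms, and its proof must use a result of this strength. In the plane such forms do exist. An example is $(x_1-\theta x_2)(x_1+\theta x_2)$ with $\theta$ badly approximable and $\theta^2$ irrational. Hence the assumption $d\ge3$ is needed. In the other direction, Meyer's theorem says that every indefinite rational form in at least five variables has a nontrivial rational zero. For $d\ge5$, a hyperboloid thus has finite rank exactly when its center and, up to scaling, its form are rational.

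Finally, our proof of Theorem 2(a) passes to subsequences and gives no explicit bound on the rank. We leave open how the rank grows with the encoding length of the data.
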